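\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\wh}{\widehat}

\begin{document}
\title{$\cX$--Armed Bandits without Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic bandits whose arms form a measurable space $\cX$ equipped with a tree of coverings. When the number of near-optimal cells grows with exponent $d$, the regret bounds of HOO and its successors are of order $n^{(d+1)/(d+2)}(\ln n)^{1/(d+2)}$. We introduce a strategy, ROO (ranked optimistic optimization), whose expected regret is $O(n^{(d+1)/(d+2)})$. It knows neither $d$ nor the horizon, never restarts, and runs in time $O(n\ln n)$. This rate follows from a bound that holds for each mean-payoff function. In metric spaces we prove a matching lower bound around every function with Lipschitz constant below one and values in $[1/4,3/4]$, which determines the local minimax regret up to a constant factor at every horizon. When $d=0$, we also obtain regret $O(\sqrt n)$ with no knowledge of the smoothness. This covers functions on the unit cube with finitely many maxima of a common, unknown polynomial order.
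\end{abstract}

\section{Introduction}

A player in a stochastic bandit problem repeatedly picks an arm and collects a random reward. The regret measures what is lost by not knowing the best arm in advance. With $K$ arms and $n$ rounds, the standard upper confidence bound strategy guarantees a worst-case regret of order $\sqrt{Kn\ln n}$. Audibert and Bubeck \cite{AB09} showed with their strategy MOSS that the logarithm is unnecessary.

With infinitely many arms, the mean-payoff function must have some regularity, and the difficulty depends on how many regions look nearly optimal at each resolution. Kleinberg, Slivkins and Upfal \cite{KSU19} measured this by the zooming dimension. Bubeck, Munos, Stoltz and Szepesv\'ari \cite{BMSS11} measured it by the near-optimality dimension.

The strategy of \cite{BMSS11}, HOO, explores a tree whose cells of depth $h$ have size $\nu\rho^h$. If $N_h$ is the number of near-optimal cells of depth $h$, the proof of their main theorem bounds the regret by a multiple of
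\begin{equation}\label{eq:old}
\min_{H}\Bigl\{n\rho^H+(\ln n)\sum_{h=0}^H N_h\,\rho^{-h}\Bigr\}.
\end{equation}
When $N_h\le C\rho^{-dh}$, this is $O\bigl(n^{(d+1)/(d+2)}(\ln n)^{1/(d+2)}\bigr)$. Their lower bound has no logarithm, and they leave open how to proceed when $\nu$ and $\rho$ are unknown. This paper addresses both points.

\paragraph{Relation to the literature.}
Later work weakened the assumptions of HOO \cite{ALB14,GVM15,SKV19}, adapted to unknown smoothness \cite{Sli11,Bul15,LC18,Had19,BGV19}, and refined the dependence on the instance \cite{PP26}. To our knowledge, all general bounds in terms of the near-optimality or zooming dimension retain a logarithmic factor. MOSS on a uniform grid avoids it (see \cite{OL26}), but its exponent involves the dimension of the whole space. We go beyond these results in three ways.
\begin{description}
\item[(i)] We replace the factor $\ln n$ in \eqref{eq:old} by a weight $H-h+1$ inside the sum. This gives regret $O\bigl(C^{1/(d+2)}n^{(d+1)/(d+2)}\bigr)$ simultaneously for all $C$, $d$ and $n$.
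\item[(ii)] We give a strategy that does not know $\nu$ or $\rho$ and has regret $O(\sqrt n)$ whenever $d=0$. For $d>0$ its exponents are those that Hadiji \cite{Had19} showed to be unimprovable.
\item[(iii)] We prove that the weighted sum in (i) is the local minimax regret, up to constants that depend neither on the function nor on $n$.
\end{description}

The idea behind (i) is to set the confidence level of a cell by its \emph{rank}, its order of arrival among the cells of the same depth. The rank stands in for the number of arms in MOSS, which here is unknown and differs between depths. At such low confidence levels errors do occur. They create superfluous cells, which raise later ranks and so make further errors more likely. The main step of the analysis shows that this feedback is a contraction.

\paragraph{Outline.}
\begin{enumerate}
\item Section~\ref{sec:setup} fixes the model and notation.
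\item Section~\ref{sec:roo} defines ROO.
\item Section~\ref{sec:main} states the assumptions, the upper bound, the result for unknown smoothness, and the lower bound.
\item Section~\ref{sec:disc} treats an example and compares results and techniques with earlier work. The theorems are proved in the appendix.
\end{enumerate}

\section{Problem setup}\label{sec:setup}

We use the model of \cite{BMSS11}. Each arm $x$ of a measurable space $\cX$ has a reward distribution $M_x$ on $[0,1]$ with mean $f(x)$, and $f$ is measurable. In round $t$ the player chooses $X_t$ on the basis of the past, and receives $Y_t$ with conditional law $M_{X_t}$. We write
\[
f^*=\sup_{\cX} f,\qquad \Delta(x)=f^*-f(x),\qquad \cX_\eps=\{x:\Delta(x)\le\eps\}.
\]
We study the expectation of the regret $R_n=\sum_{t\le n}\Delta(X_t)$, which equals that of $nf^*-\sum_{t\le n}Y_t$. We set $\ln_+u=\max\{0,\ln u\}$.

\begin{remark}\label{rem:simple}
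An arm drawn uniformly from $X_1,\dots,X_n$ has expected gap $\E[R_n]/n$. Each upper bound below therefore also bounds the simple regret, after division by $n$.
\end{remark}

\section{The Ranked Optimistic Optimization (ROO) strategy}\label{sec:roo}

ROO takes the same inputs as HOO: numbers $\nu>0$ and $\rho\in(0,1)$, and a \emph{tree of coverings}. This is an infinite binary tree in which every node $v$ carries a nonempty measurable cell $\cP_v\subset\cX$. The cell of the root is $\cX$, and each cell is the union of the cells of its two children. We fix an arm $x_v\in\cP_v$ for every node; \emph{playing} $v$ means pulling $x_v$. Let
\[
\delta_h=\frac{\nu\rho^h}{5},\qquad \kappa=2+\ln\frac1{\rho(1-\rho)},\qquad \bar t=2^{\lceil\log_2t\rceil}.
\]

The strategy grows a finite subtree, denoted by $\cT_n$ at the end of round $n$. The $r$-th node added at a given depth has \emph{rank} $r_v=r$. Suppose that a leaf $v$ of depth $h$ has been played $T_v$ times before round $t$, with average reward $\wh\mu_v$. Its confidence level and its index are
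\begin{equation}\label{eq:index}
L_v(t)=\kappa+\ln_+\frac{\bar t\,\delta_h^2}{r_v},\qquad
U_v(t)=\wh\mu_v+6\delta_h+\frac{L_v(t)}{\delta_hT_v},
\end{equation}
with $U_v(t)=+\infty$ if $T_v=0$. ROO selects the leaf with the largest index, and splits it if the last term of that index is at most $\delta_h$.

\begin{algorithm}[ht]
\caption{The ROO strategy}
\textbf{Parameters:} $\nu>0$, $\rho\in(0,1)$, a tree of coverings.\\
\textbf{Initialization:} the subtree consists of the root, which has rank $1$.
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Select a leaf $v$ maximizing $U_v(t)$ \Comment{Ties broken in a fixed order}
\State $h\gets$ depth of $v$
\If{$T_v\ge L_v(t)/\delta_h^2$} \Comment{Split $v$}
\State Add both children of $v$, with the next two ranks of depth $h+1$
\State $v\gets$ the first of these children
\EndIf
\State Play $v$ and update $T_v$ and $\wh\mu_v$
\EndFor
\end{algorithmic}
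\end{algorithm}

\paragraph{Computational complexity.}
After $n$ rounds there are at most $n+1$ leaves. The index of a leaf changes only when it is played or when $\bar t$ doubles, a device taken from \cite{ALB14}. With the leaves stored in a heap, $n$ rounds take time $O(n\ln n)$. The strategy is never restarted.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

The upper bounds need smoothness only along one branch of the tree. This condition and the counts $N_h$ below are essentially those of Grill, Valko and Munos \cite{GVM15}.

\medskip\noindent\textbf{Assumption S.}
There is an infinite path $v_0^*,v_1^*,\dots$ down from the root such that $\cP_{v_h^*}\subset\cX_{\nu\rho^h}$ for all $h\ge0$.

\begin{definition}[Near-optimal cells and complexity]
Let $\cI_h$ be the set of nodes $v$ of depth $h$ with $\inf_{\cP_v}\Delta\le2\nu\rho^h$, and let $N_h=|\cI_h|$, so that $1\le N_h\le 2^h$. The complexity of $f$ at horizon $n$ is
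\[
\Psi_n(f)=\min_{H\ge0}\Bigl\{n\rho^H+\sum_{h=0}^H(H-h+1)\,N_h\,\rho^{-h}\Bigr\}.
\]
\end{definition}

Rates are expressed through constants $C\ge1$ and $d\ge0$ such that
\begin{equation}\label{eq:dim}
N_h\le C\rho^{-dh}\qquad\text{for all }h\ge0.
\end{equation}

The main theorem of \cite{BMSS11} (Theorem~6 there) assumes more. It requires a dissimilarity $\ell$, that is, a nonnegative function on $\cX^2$ vanishing on the diagonal, and a number $\nu_2>0$ with the following properties.
\begin{description}
\item[A1.] The cells of depth $h$ have $\ell$-diameter at most $\nu\rho^h$, and they contain pairwise disjoint open $\ell$-balls of radius $\nu_2\rho^h$.
\item[A2.] For all $x,y$, one has $\Delta(y)\le\Delta(x)+\max\{\Delta(x),\ell(x,y)\}$.
\end{description}
Let $\cN(\eps)$ be the largest number of disjoint $\ell$-balls of radius $\eps$ inside $\cX_{4\nu\eps/\nu_2}$. The near-optimality dimension $d_0$ is the positive part of $\limsup_{\eps\to0}\ln\cN(\eps)/\ln(1/\eps)$. The next lemma, which is contained in the analysis of \cite{BMSS11}, shows that our setting includes theirs.

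\begin{lemma}\label{lem:link}
Under A1 and A2, Assumption S holds, and $\cP_v\subset\cX_{4\nu\rho^h}$ for all $v\in\cI_h$. Moreover, \eqref{eq:dim} holds with some $C$ for every $d>d_0$, and also for $d=d_0$ if $\cN(\eps)=O(\eps^{-d_0})$.
\end{lemma}

\begin{proof}
If $v$ has depth $h$ and $\inf_{\cP_v}\Delta\le c\nu\rho^h$, then A1 and A2 give $\Delta\le(c+\max\{c,1\})\nu\rho^h$ on $\cP_v$. The root has $\inf_{\cP_v}\Delta=0$, and every such node has a child with the same property. The case $c=0$ thus gives S. The case $c=2$ gives the inclusion, hence $N_h\le\cN(\nu_2\rho^h)$, which implies the last claim.
\end{proof}

\subsection{Upper bound for the regret of ROO}

For $h\le H$, let $N_{h,H}\le N_h$ be the number of nodes in $\cI_h$ whose cell is not contained in $\cX_{\delta_H}$.

\begin{theorem}[Regret bound for ROO]\label{th:main}
Run ROO with parameters for which Assumption S holds. Then, for all $n\ge1$ and $H\ge0$,
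\begin{equation}\label{eq:main}
\E[R_n]\le\gamma_0\Bigl(n\delta_H+\sum_{h=0}^H\frac{1+(H-h)\ln(1/\rho)}{\delta_h}\,(1+N_{h,H})\Bigr),
\end{equation}
where $\gamma_0=29/(1-\rho)+4(7\kappa+1+\nu/5)/\rho$. In particular, for a constant $\gamma$ depending only on $\nu$ and $\rho$,
\[
\E[R_n]\le\gamma\,\Psi_n(f)\qquad\text{for all }n\ge1.
\]
\end{theorem}

\begin{corollary}[Rate without logarithm]\label{cor:rate}
There is a constant $\gamma$, depending only on $\nu$ and $\rho$, such that under Assumption S and \eqref{eq:dim}, ROO satisfies
\[
\E[R_n]\le\gamma\,C^{1/(d+2)}\,n^{(d+1)/(d+2)}\qquad\text{for all }n\ge1.
\]
Under A1 and A2, the same bound holds if \eqref{eq:dim} is replaced by the following condition: for every $h$, at most $C\rho^{-dh}$ cells of depth $h$ meet $\cX_{4\nu\rho^h}\setminus\cX_{4\nu\rho^{h+1}}$.
\end{corollary}

The last condition is the tree version of the zooming dimension of \cite{KSU19}. Both results are proved in Section~\ref{sec:pmain}.

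\subsection{Unknown smoothness}\label{sec:adapt}

We next describe \emph{calibrated ROO}. Its only inputs are the tree and an exponent $\theta\in[1/2,1)$, the main choice being $\theta=1/2$. Unlike ROO, it starts afresh on successive regimes, of lengths $8,16,32,\dots$. A regime of length $n$ has two phases.

\paragraph{Calibration.}
This phase estimates $\rho$ from the depth at which many cells become indistinguishable. Let $\eps=n^{-1/8}$, $k=\lceil\log_2(1/\eps)\rceil$ and $m=\lceil4\eps^{-2}\ln n\rceil$. Let $A_k$ be the set of all nodes of depth $k$. For $h=k,k+1,\dots$, do the following.
\begin{enumerate}
\item Play each node of $A_h$ exactly $m$ times, and keep the $2^k$ nodes with the largest averages.
\item If the kept averages lie in an interval of length $2\eps$, stop and set $\wh H=h-k$.
\item Otherwise let $A_{h+1}$ be the set of children of the kept nodes.
\end{enumerate}
If the phase has not stopped after $\lfloor\sqrt n\rfloor$ rounds, interrupt it and set $\wh H=1$. Its output is $\wh\rho=\eps^{1/\max\{1,\wh H\}}$.

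\paragraph{Aggregation.}
Let $G=\lceil\ln n\rceil$. For $1\le i<G$ and $1\le j\le G$, create three copies of ROO with parameters $(2^j,i/G)$, and give each the allowance
\[
B_{i,j}=1+n^\theta\,2^{-j}\bigl(G^{-1}+2^{-|i-G\wh\rho|}\bigr).
\]
Each remaining round is handed to a copy that maximizes
\begin{equation}\label{eq:master}
\frac{\text{total reward of the copy}+\text{its allowance}}{\text{number of rounds it has played}},
\end{equation}
where the ratio is $+\infty$ for a copy that has not played. Each copy sees and counts only its own rounds.

\begin{theorem}[Regret bound for calibrated ROO]\label{th:adapt}
Suppose that Assumption S and \eqref{eq:dim} hold for some $\nu,\rho,C,d$, all unknown to the player. There is a constant $\gamma$, depending only on $\nu,\rho,C,d,\theta$, such that for all $n\ge2$,
\[
\E[R_n]\le
\begin{cases}
\gamma\,n^\theta&\text{if }d=0,\\
\gamma\bigl(n^\theta+n^{1-\theta/(d+1)}(\ln n)^{1/(d+1)}\bigr)&\text{if }d>0.
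\end{cases}
\]
In particular, with $\theta=1/2$ the expected regret is $O(\sqrt n)$ whenever $d=0$.
\end{theorem}

The proof is in Section~\ref{sec:padapt}.

\subsection{Local minimax optimality in metric spaces}

The lower bound needs a tree that fits a metric.

\medskip\noindent\textbf{Assumption M.}
There is a metric $\ell$ on $\cX$, with measurable balls, and a constant $\Gamma$ such that for all $h$, the cells of depth $h$ have diameter at most $\nu\rho^h$, and each open ball of radius $3\nu\rho^h$ meets the cells of at most $\Gamma$ nodes of depth $h$.

\medskip
This holds on $[0,1]^D$ for the dyadic tree, in which each cell is halved along a longest side. One can take $\ell(x,y)=\|x-y\|_\infty^\alpha$ with $0<\alpha\le1$, $\nu=2^\alpha$ and $\rho=2^{-\alpha/D}$.

No lower bound can hold for all strategies at a single function, since a strategy may guess its maximum. We therefore allow one peak to be added. Let $\cF(f)$ consist of $f$ and the functions
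\[
f_{y,\eps}(x)=\max\bigl\{f(x),\,f^*+\eps-\ell(x,y)\bigr\},\qquad y\in\cX,\quad0<\eps\le1/8.
\]
Write $\E_g$ for the expectation under Bernoulli rewards with mean-payoff function $g$.

\begin{theorem}[Local minimax regret]\label{th:lower}
Let Assumption M hold and let $\xi\in(0,1]$. There are $\gamma_1,\gamma_2>0$, depending only on $\nu,\rho,\Gamma,\xi$, such that for every $(1-\xi)$-Lipschitz function $f:\cX\to[1/4,3/4]$ and every $n\ge1$,
\[
\gamma_1\Psi_n(f)\le\inf_\varphi\sup_{g\in\cF(f)}\E_g[R_n(\varphi)]\le\sup_{g\in\cF(f)}\E_g[R_n(\mathrm{ROO})]\le\gamma_2\Psi_n(f).
\]
The infimum is over all strategies $\varphi$, including those that know $f$ and $n$.
\end{theorem}

The proof is in Section~\ref{sec:plower}. Keeping only the term $h=H$ in the sum that defines $\Psi_n(f)$ shows that $\Psi_n(f)\ge2\sqrt n$ always. It also shows that $\Psi_n(f)$ is at least of order $n^{(d+1)/(d+2)}$ when $N_h$ is of order $\rho^{-dh}$. The rate in Corollary~\ref{cor:rate} is thus sharp around each such function.

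\section{Discussion}\label{sec:disc}

\subsection{Regret bounds for functions with polynomial maxima}

Take $\cX=[0,1]^D$ with the dyadic tree. Suppose that $f$ has finitely many maximizers $x_i^*$, and that for some $\alpha,c_1,c_2>0$,
\[
c_2\|x-x_i^*\|^\alpha\le\Delta(x)\le c_1\|x-x_i^*\|^\alpha
\]
in a neighborhood of each. Suppose also that $\Delta$ is bounded away from zero outside these neighborhoods.

Then $\Delta(x)$ is within constant factors of $\min_i\|x-x_i^*\|^\alpha$ on the whole cube. Cells of depth $h$ have sides of order $2^{-h/D}$. Hence S holds with $\rho=2^{-\alpha/D}$ and $\nu$ large enough, and $N_h$ is bounded.
\begin{itemize}
\item \textbf{Known smoothness.} ROO has regret $O(\sqrt n)$. The bounds of \cite{BMSS11} for this example exceed $\sqrt n$ by a logarithmic factor.
\item \textbf{Unknown smoothness.} Calibrated ROO with $\theta=1/2$ still has regret $O(\sqrt n)$. By Remark~\ref{rem:simple}, its simple regret is $O(n^{-1/2})$.
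\end{itemize}

\subsection{Relation to previous works}

The closest results are the following.
\begin{itemize}
\item HOO \cite[Theorems 6 and 9]{BMSS11}, the zooming algorithm \cite{KSU19} and HCT \cite{ALB14} have bounds with the factor $(\ln n)^{1/(d+2)}$. Shang, Kaufmann and Valko \cite{SKV19} analyzed HCT under the assumption of \cite{GVM15}, with the same factor. Corollary~\ref{cor:rate} removes it.
\item Cope \cite{Cop09} obtained regret of order $\sqrt n$ for unimodal functions under second-order conditions. Bull \cite{Bul15}, building on Slivkins \cite{Sli11}, obtained $\sqrt n$ up to logarithms for polynomial maxima of unknown order. The parameter-free methods of \cite{VCM13,GVM15,SKV19,BGV19} have simple regret $n^{-1/2}$ up to logarithms when $d=0$. Theorem~\ref{th:adapt} has no logarithm in this case, for either kind of regret.
\item Locatelli and Carpentier \cite{LC18} showed that the known-smoothness rates cannot in general be attained adaptively. Hadiji \cite{Had19} considered the classes $\Delta(x)\le c|x-x^*|^\alpha$ on $[0,1]$. He proved that the minimal achievable families of exponents are $\alpha\mapsto\max\{\theta,1-\theta\alpha/(\alpha+1)\}$, for $\theta\in[1/2,1]$. These classes satisfy S and \eqref{eq:dim} with $d=1/\alpha$, so Theorem~\ref{th:adapt} extends those exponents to the near-optimality dimension.
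\item Potfer and Perchet \cite{PP26} bound the regret of Lipschitz bandits by $\ln n$ times a truncated integral of a negative power of $\Delta$. Using \cite{SJ22}, they match the large-gap part of this integral up to logarithms. Theorem~\ref{th:lower} is two-sided up to constants, in a local minimax sense like the one used for simple regret in \cite{WBS18}.
\end{itemize}

Several of our techniques have precedents. Sampling a leaf until its statistical error matches its size is the rule of StoOO \cite{Mun14} and HCT. The level $L_v(t)$ is inspired by MOSS, its anytime version \cite{DP16}, and Lattimore's arm-dependent and data-dependent levels \cite{Lat15,Lat18}. MOSS on a growing set of arms appears in \cite{AND26}.

Running a grid of values of $\rho$ is the idea of POO \cite{GVM15}. Rule \eqref{eq:master} is a variant of the optimistic combiners of \cite{APP20,CDP20}, and trade-offs like that of Lemma~\ref{lem:master} are known up to logarithms \cite{ALNS17,PPA20}. The lower bound uses a standard change of measure \cite{GMS19}, with slack in the regularity of $f$ as in \cite{BCG21,SJ22}.

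The parts we believe to be new are the ranks and their contraction analysis, the calibration of $\rho$, aggregation without logarithmic loss from bounds in expectation alone, and the identification of $\Psi_n$.

Some earlier guarantees are not covered here. Our bounds hold in expectation only. We do not adapt the tree to anisotropic maxima as \cite{Bul15} does, nor to the noise level as \cite{BGV19} does. We also do not recover the faster rate of \cite{PP26} for sets of maximizers whose dimension exceeds the zooming dimension. Whether the logarithm in Theorem~\ref{th:adapt} is needed for $d>0$ remains open.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:rate} (regret bounds for ROO)}\label{sec:pmain}

We give each node $v$ an i.i.d.\ sequence $Y_{v,1},Y_{v,2},\dots$ of law $M_{x_v}$, independently across nodes. The $s$-th play of $v$ returns $Y_{v,s}$, and $\wh\mu_{v,s}$ denotes the average of the first $s$ terms. A node is not played before it is added, which gives the following fact.
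\begin{quote}
(I) The event $\{v\in\cT_n\}$ and, on this event, the subtree and its ranks at the moment $v$ is added, are determined by the sequences of the other nodes. They are therefore independent of $(Y_{v,s})_{s\ge1}$.
\end{quote}

We use one classical concentration inequality. For $a,b>0$ and either choice of sign,
\begin{equation}\label{eq:line}
\P\bigl\{\exists s\ge1:\ \pm s\,(\wh\mu_{v,s}-f(x_v))\ge a+bs\bigr\}\le e^{-8ab}.
\end{equation}
Indeed, by Hoeffding's lemma, $\exp\bigl(\pm8bs(\wh\mu_{v,s}-f(x_v))-8b^2s\bigr)$ is a nonnegative supermartingale started at $1$. On the event in \eqref{eq:line} it reaches $e^{8ab}$, so Ville's maximal inequality applies.

Fix $n$ and $H$, and put $\eta=\delta_H$. Call a node $v$ \emph{flat} if $\cP_v\subset\cX_\eta$. Call it \emph{good} if it is flat or lies on the path of Assumption S. Children of flat nodes are flat, the root is good, and every good node has a good child. A good node $v$ of depth $h$ satisfies
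\begin{equation}\label{eq:good}
f(x_v)+5\delta_h\ge f^*-\eta.
\end{equation}

If $\cT_n$ has good nodes of depth $h$, the one of smallest rank is the \emph{witness} $w_h$. Let $K_h$ be the number of nodes of depth $h$ in $\cT_n$ that are non-flat or equal to $w_h$. All nodes of depth $h$ ranked before $w_h$ are non-flat, so $r_{w_h}\le K_h$. Define
\[
k_h=\E[K_h],\qquad\lambda_h=1+\ln_+\frac{\delta_h}{\eta},\qquad\omega_h=\frac{\lambda_h}{\delta_h},\qquad V=\sum_{h\ge0}\omega_hk_h.
\]
The weighted size $V$ is finite, because $\cT_n$ has depth at most $n$.

We measure the failure of optimism by $Z(t)=\max_hZ_h(t)$, where
\[
Z_h(t)=\sup_{s\ge1}\Bigl(f(x_{w_h})-\wh\mu_{w_h,s}-\delta_h-\frac{L_{w_h}(t)}{\delta_hs}\Bigr)_+,
\]
and $Z_h(t)=0$ if there is no witness of depth $h$. The function $Z$ is nonincreasing in $t$. The rounds $t\le n$ with $Z(t)>z$ therefore form an initial segment, whose length we denote by $\tau(z)$.

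Three lemmas prepare the proof.

\begin{lemma}\label{lem:opt}
The leaf $v$ selected in round $t\le n$ satisfies $U_v(t)\ge f^*-\eta-Z(t)$.
\end{lemma}

\begin{proof}
Let $h$ be the largest depth at which the subtree has a good node at the start of round $t$. Then $w_h$ is already present. It is a leaf, since otherwise its good child would be present too. Its index is either infinite or at least $f(x_{w_h})+5\delta_h-Z_h(t)$. The claim follows from \eqref{eq:good}, since the selected leaf has the largest index.
\end{proof}

\begin{lemma}\label{lem:tau}
For all $z\ge0$,
\[
\E[\tau(z)]\le2e^{-8\kappa}\sum_{h\ge0}\frac{k_h}{\delta_h^2}\,e^{-8z/\delta_h}.
\]
\end{lemma}

\begin{proof}
Condition on $w_h=v$ and $r_v=r$. By (I), we may apply \eqref{eq:line} with $a=L_v(t)/\delta_h$ and $b=\delta_h+z$. Since $L_v(t)\ge1$ and $\bar t\ge t$, the conditional probability that $Z_h(t)>z$ is at most
\[
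e^{-8L_v(t)(1+z/\delta_h)}\le e^{-8\kappa}\,e^{-8z/\delta_h}\min\Bigl\{1,\Bigl(\frac r{t\delta_h^2}\Bigr)^2\Bigr\}.
\]
For $u>0$, comparison with an integral gives $\sum_{t\ge1}\min\{1,(u/t)^2\}\le2u$. Now sum over $t$, take expectations using $r_{w_h}\le K_h$, and sum over $h$.
\end{proof}

\begin{lemma}\label{lem:regret}
One has
\[
\E[R_n]\le\frac{29}{1-\rho}\,n\eta+(7\kappa+1+\delta_0)\,V.
\]
\end{lemma}

\begin{proof}
Let $v$ be a non-flat node of depth $h$, played $s+1$ times in the first $n$ rounds, the last time in round $t_v$. If $s\ge1$, then $v$ was selected and not split in round $t_v$, so $s<L_v(t_v)/\delta_h^2$. Multiplying the inequality of Lemma~\ref{lem:opt} by $s$ gives
\[
\sum_{i=1}^s(f^*-\eta-Y_{v,i})\le6\delta_hs+\frac{L_v(t_v)}{\delta_h}+sZ(t_v)\le\frac{7L_v(n)}{\delta_h}+sZ(t_v).
\]
The resulting bound is trivial for $s=0$. The last play adds at most $1$ to the sum. As $Z$ is nonincreasing, $sZ(t_v)$ is at most the sum of $Z(t)$ over the rounds in which $v$ is played.

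When a flat node is played, $\Delta(X_t)-\eta\le0$. The node played in round $t$ is determined before $Y_t$ is drawn. Summing over nodes and taking expectations, we thus get
\begin{equation}\label{eq:account}
\E[R_n]\le n\eta+\E\sum_{t\le n}Z(t)+\E\sum_h\sum_{v}\Bigl(1+\frac{7L_v(n)}{\delta_h}\Bigr),
\end{equation}
where $v$ ranges over the non-flat nodes of depth $h$ in $\cT_n$.

By Lemma~\ref{lem:tau},
\[
\E\sum_{t\le n}Z(t)=\int_0^\infty\E[\tau(z)]\,dz\le\sum_h\frac{k_h}{\delta_h}\le V.
\]
The terms equal to $1$ in \eqref{eq:account} contribute at most $\sum_hk_h\le\delta_0V$.

For the remaining terms, put $b_h=2n\min\{\delta_h,\eta\}^2$. Since $\bar n\le2n$ and $\kappa\ge2$,
\[
L_v(n)\le\kappa+2\ln_+\frac{\delta_h}\eta+\ln_+\frac{b_h}{r_v}\le\kappa\lambda_h+\ln_+\frac{b_h}{r_v}.
\]
The ranks at a given depth are distinct, and $\sum_{r\ge1}\ln_+(b/r)\le\int_0^b\ln(b/x)\,dx=b$. Therefore
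\[
\E\sum_h\sum_v\frac{L_v(n)}{\delta_h}\le\kappa V+\sum_h\frac{b_h}{\delta_h}
=\kappa V+2n\eta\sum_h\rho^{|h-H|}\le\kappa V+\frac{4n\eta}{1-\rho}.
\]
Substituting the three bounds into \eqref{eq:account} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
It remains to bound $V$, which takes four steps.

\textbf{First step: reduction to splits.}
For $h\le H$, let $S_h$ be the number of non-flat nodes of depth $h$ split during the first $n$ rounds. The parent of a non-flat node is non-flat, so $K_{h+1}\le1+2S_h$.

For $h>H$, let $S_h$ count all split nodes of depth $h$, so that $K_{h+1}\le2S_h$. A split node of depth $h$ has been played at least $\delta_h^{-2}$ times, and $\omega_h\le\eta\,\delta_h^{-2}$ for $h>H$. Hence $\sum_{h>H}\omega_hS_h\le n\eta$.

Since $K_0=1$ and $\omega_{h+1}\le\omega_h/\rho$, we obtain
\begin{equation}\label{eq:V}
V\le\omega_0+\frac1\rho\sum_{h\le H}\omega_h\bigl(1+2\E[S_h]\bigr)+\frac{2n\eta}\rho.
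\end{equation}

\textbf{Second step: the causes of a split.}
Let a non-flat node $v$ of depth $h\le H$ be split in round $t$, after $s$ plays. Then $s\ge L_v(t)/\delta_h^2\ge\kappa/\delta_h^2$. By Lemma~\ref{lem:opt} and $\eta\le\delta_h$,
\[
\wh\mu_{v,s}+7\delta_h\ge U_v(t)\ge f^*-\delta_h-Z(t).
\]
At least one of the following three cases therefore occurs.
\begin{itemize}
\item $\Delta(x_v)\le10\delta_h=2\nu\rho^h$. There are at most $N_{h,H}$ such nodes.
\item $Z(t)>\delta_h$. Then $v$ was played at least $\delta_h^{-2}$ times in the first $\tau(\delta_h)$ rounds. There are at most $\delta_h^2\,\tau(\delta_h)$ such nodes.
\item $\wh\mu_{v,s}>f(x_v)+\delta_h$ for some $s\ge\kappa/\delta_h^2$. For such $s$ we have $s\delta_h\ge\kappa/(2\delta_h)+s\delta_h/2$, so this event has probability at most $e^{-2\kappa}$ by \eqref{eq:line}. By (I), it is independent of $\{v\in\cT_n\}$. The expected number of such nodes is at most $e^{-2\kappa}k_h$.
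\end{itemize}
It follows that
\begin{equation}\label{eq:S}
\sum_{h\le H}\omega_h\E[S_h]\le\sum_{h\le H}\omega_hN_{h,H}+\sum_{h\le H}\lambda_h\delta_h\,\E[\tau(\delta_h)]+e^{-2\kappa}V.
\end{equation}

\textbf{Third step: splits due to failed optimism.}
Write $u_{h,j}=\delta_h/\delta_j=\rho^{h-j}$. By Lemma~\ref{lem:tau},
\[
\sum_{h\le H}\lambda_h\delta_h\,\E[\tau(\delta_h)]\le2e^{-8\kappa}\sum_{j\ge0}\omega_jk_j\sum_{h\le H}\frac{\lambda_h}{\lambda_j}\,u_{h,j}\,e^{-8u_{h,j}}.
\]
We have $\lambda_h\le\lambda_j+\ln_+u_{h,j}\le\lambda_j\max\{1,u_{h,j}\}$. Also, $u\max\{1,u\}e^{-8u}\le\min\{u,1/u\}$ for all $u>0$. The inner sum is thus at most $\sum_h\rho^{|h-j|}\le2/(1-\rho)$, and the whole expression is at most $4e^{-8\kappa}V/(1-\rho)$.

\textbf{Fourth step: contraction.}
Insert this bound into \eqref{eq:S}, and then \eqref{eq:S} into \eqref{eq:V}. By the choice of $\kappa$, the coefficient of $V$ on the right-hand side is at most
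\[
\frac2\rho\cdot\frac{5e^{-2\kappa}}{1-\rho}\le10e^{-4}<\frac12.
\]
As $V$ is finite, we may rearrange:
\[
V\le2\omega_0+\frac2\rho\sum_{h\le H}\omega_h(1+2N_{h,H})+\frac{4n\eta}{\rho}
\le\frac4\rho\Bigl(n\eta+\sum_{h\le H}\omega_h(1+N_{h,H})\Bigr).
\]
For $h\le H$ we have $\lambda_h=1+(H-h)\ln(1/\rho)$, so Lemma~\ref{lem:regret} gives \eqref{eq:main}. The bound by $\gamma\Psi_n(f)$ follows from $1+N_{h,H}\le2N_h$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $q$ be the smallest integer with $\rho^q\le1/20$, and let $C'=C\rho^{-dq}$. We claim that under either hypothesis,
\[
1+N_{h,H}\le2q\,(H-h+1)\,C'\rho^{-dH}.
\]
Under \eqref{eq:dim} this is immediate. Under the second hypothesis, Lemma~\ref{lem:link} shows that a cell counted by $N_{h,H}$ contains a point $y$ with $4\nu\rho^{H+q}<\Delta(y)\le4\nu\rho^h$. So for some $j$ with $h\le j<H+q$, this node has a descendant of depth $j$ (possibly itself) whose cell meets $\cX_{4\nu\rho^j}\setminus\cX_{4\nu\rho^{j+1}}$. Distinct nodes of depth $h$ have distinct descendants. Hence $N_{h,H}\le(H-h+q)C'\rho^{-dH}$, which proves the claim.

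Since $\sum_j(j+1)^2\rho^j<\infty$, \eqref{eq:main} is at most a constant depending on $\nu,\rho$ times $n\rho^H+C'\rho^{-(d+1)H}$. If $C'\le n$, take the largest $H$ with $\rho^H\ge(C'/n)^{1/(d+2)}$. Both terms are then at most $\rho^{-1}n(C'/n)^{1/(d+2)}$. If $C'>n$, use $R_n\le n\le n(C'/n)^{1/(d+2)}$. Finally, $(C')^{1/(d+2)}\le\rho^{-q}C^{1/(d+2)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:adapt} (regret bound for calibrated ROO)}\label{sec:padapt}

We prove one lemma for each phase.

\begin{lemma}\label{lem:calib}
Suppose that S holds and that $N_h\le C$ for all $h$. There are $c$ and $n_0$, depending only on $\nu,\rho,C$, such that in a regime of length $n\ge n_0$,
\[
\P\{|\wh\rho-\rho|\le c/\ln n\}\ge1-1/n.
\]
\end{lemma}

\begin{proof}
Throughout, $n$ is large in terms of $\nu,\rho,C$. Let $H\ge1$ be the smallest integer with $\nu\rho^H\le\eps$, so that $H\ln(1/\rho)=\ln(1/\eps)+O(1)$. Put $\eps_h=\max\{\nu\rho^h,\eps\}$.

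Treating the depths $k,\dots,H+k$ takes at most $(H+1)2^{k+1}m=O(n^{3/8}\ln^2n)$ rounds, so the phase is not interrupted at these depths. By Hoeffding's inequality and a union bound, with probability at least $1-2n^{-3/2}\ge1-1/n$, all averages computed at these depths are within $\eps/2$ of their means. We work on this event.

\textbf{First step: a counting fact.}
Fix an integer $q$ with $\rho^q\le1/2$, and let $c_0=\log_2C+q+1$. We may assume $k>c_0$. We claim that
\begin{equation}\label{eq:count}
\text{if $2^k$ nodes of depth $h$ satisfy $\Delta(x_v)\le4\eps_h$, then }h\ge H+k-c_0>H.
\end{equation}
Let $h'=(\min\{h,H-1\}-q)_+$. The ancestors at depth $h'$ of these nodes belong to $\cI_{h'}$. This is clear if $h'=0$, and otherwise follows from $4\eps_h\le4\nu\rho^{\min\{h,H-1\}}\le2\nu\rho^{h'}$. Hence $2^k\le C2^{h-h'}$. This gives $k\le\log_2C+q+(h-H+1)_+$, and \eqref{eq:count} follows.

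\textbf{Second step: the phase stops by depth $H+k$.}
Call a node \emph{central} if it is $v_H^*$, an ancestor of it, or a descendant of it. Central nodes of depth $h$ satisfy $\Delta(x_v)\le\eps_h$. We show by induction that $A_h$ contains all central nodes of depth $h$, for every depth $h\le H+k$ that the phase reaches. This holds for $h=k$.

Suppose that a central node is discarded at depth $h$. Then all kept averages are at least $f^*-\eps_h-\eps/2$, so the kept nodes have gaps at most $2\eps_h$. By \eqref{eq:count}, $h>H$ and $\eps_h=\eps$. The kept averages therefore lie in $[f^*-3\eps/2,f^*+\eps/2]$, and the phase stops. This completes the induction.

If depth $H+k$ is reached, $A_{H+k}$ contains $2^k$ central nodes. The kept averages again lie in that interval, and the phase stops.

\textbf{Third step: it does not stop much earlier.}
At the stopping depth $h$, the set $A_h$ contains a central node, so the largest average is at least $f^*-\eps_h-\eps/2$. The kept nodes thus have gaps at most $\eps_h+3\eps\le4\eps_h$. By \eqref{eq:count} and the second step, $H-c_0\le\wh H\le H$.

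It follows that $\wh H\ln(1/\rho)=\ln(1/\eps)+O(1)$. Dividing by $\wh H$, which is of order $\ln n$, gives $|\wh\rho-\rho|\le|\ln\wh\rho-\ln\rho|=O(1/\ln n)$.
\end{proof}

\begin{lemma}\label{lem:master}
Apply rule \eqref{eq:master} to three copies of each of finitely many strategies, whose allowances are at least $1$ and sum to $\Sigma$. Suppose that one of the strategies, with allowance $B$, satisfies $\E[R_s]\le\gamma s^\beta$ for all $s\le n$ when run alone, where $\gamma\ge1$ and $\beta\in[1/2,1)$. Then the combined strategy satisfies
\[
\E[R_n]\le6\Sigma+3nz_0,\qquad\text{where}\quad z_0=\Bigl(\frac{4\gamma}{1-2^{\beta-1}}\Bigr)^{1/\beta}B^{1-1/\beta}.
\]
\end{lemma}

\begin{proof}
Generate in advance an independent run of $n$ rounds for every copy; the rule interleaves these runs. For a copy $c$ with allowance $B_c$, let $\wh R_c(s)$ be $sf^*$ minus the sum of its first $s$ rewards, and put
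\[
W_c=\max_{1\le s\le n}\bigl(\wh R_c(s)-B_c\bigr)_+/s\ \le1.
\]
Let $W$ be the smallest $W_c$ among the three copies of the distinguished strategy. In every round, the largest ratio \eqref{eq:master} is at least $f^*-W$.

Suppose that a copy $c$ plays $s+1$ rounds in all. Its last selection shows that $\wh R_c(s)\le B_c+sW$, and hence $\wh R_c(s+1)\le2B_c+sW$. Summing over copies gives $\E[R_n]\le6\Sigma+n\E[W]$.

Now let $c$ be a copy of the distinguished strategy. The process $\wh R_c$ is the sum of its nondecreasing regret and a martingale whose increments have variance at most $1/4$. By Doob's $L^2$ inequality, for $u\ge1$,
\[
\E\max_{s\le\min\{u,n\}}\wh R_c(s)_+\le\gamma u^\beta+\sqrt u\le2\gamma u^\beta.
\]
Let $0<z\le1$. If $W_c>z$, then $\wh R_c(s)>B+zs$ for some $s\le n$. For the smallest $j\ge0$ with $s\le2^jB/z$, this implies $\wh R_c(s)>2^{j-1}B$. By Markov's inequality,
\[
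\P\{W_c>z\}\le\sum_{j\ge0}\frac{2\gamma(2^jB/z)^\beta}{2^{j-1}B}=\Bigl(\frac{z_0}z\Bigr)^\beta.
\]
The three copies are independent and $3\beta\ge3/2$. Therefore
\[
\E[W]\le\int_0^\infty\min\{1,(z_0/z)^{3/2}\}\,dz=3z_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adapt}]
Constants here depend only on $\nu,\rho,C,d,\theta$. The regret is nondecreasing in time, and the claimed bounds grow geometrically along the regimes. It therefore suffices to prove them for one complete regime of large length $n$.

\textbf{First step: one grid point is well tuned.}
Let $i=\lceil G\rho\rceil$ and $j=\max\{1,\lceil\log_2\nu\rceil\}$, and put $\rho'=i/G$ and $\nu'=2^j$. For large $n$ this pair is on the grid, and $\rho\le\rho'\le(1+\rho)/2$. Assumption S holds for $(\nu',\rho')$. Let $N_h'$ be the corresponding counts.

Consider a depth $h$ with $(\rho')^h\ge1/n$. Then $h=O(\ln n)$, so $(\rho'/\rho)^h\le e^{h/(G\rho)}=O(1)$. Hence $\nu'(\rho')^h\le\nu\rho^{h-q}$ for some constant integer $q\ge0$. Passing to ancestors $q$ levels up gives
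\[
N_h'\le2^qN_{(h-q)_+}\le2^qC\rho^{-dh}=O\bigl((\rho')^{-dh}\bigr).
\]
For $s\le n$, apply \eqref{eq:main} at time $s$, with the largest $H$ such that $(\rho')^H\ge s^{-1/(d+2)}$. Only the depths just considered are involved, and the constants are bounded for $\rho'\in[\rho,(1+\rho)/2]$. So ROO with parameters $(\nu',\rho')$ has $\E[R_s]=O(s^\beta)$ for all $s\le n$, where $\beta=(d+1)/(d+2)$.

\textbf{Second step: aggregation.}
Calibration costs at most $\sqrt n$, and $\sum B_{i',j'}\le G^2+5n^\theta$. Note that $1-1/\beta=-1/(d+1)$. Conditionally on the calibration phase, Lemma~\ref{lem:master} thus bounds the expected regret of the regime by
\[
O\bigl(n^\theta+nB_{i,j}^{-1/(d+1)}\bigr).
\]
We always have $B_{i,j}\ge2^{-j}n^\theta/G$, which settles the case $d>0$.

If $d=0$, Lemma~\ref{lem:calib} gives $|i-G\wh\rho|=O(1)$ with probability at least $1-1/n$. On this event $n/B_{i,j}=O(n^{1-\theta})=O(n^\theta)$. The complementary event contributes at most $1$.
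\end{proof}

\subsection{Proof of Theorem~\ref{th:lower} (local minimax regret)}\label{sec:plower}

We first derive the upper bound from Theorem~\ref{th:main}. For the lower bound, we show that a strategy with small regret on $\cF(f)$ must test every near-optimal cell for a hidden peak, and we add up the cost of these tests.

\begin{proof}
We write $\lesssim$ for inequalities up to positive factors depending only on $\nu,\rho,\Gamma,\xi$. The symbols $\Delta$, $\cI_h$ and $N_h$ refer to $f$.

\textbf{First step: the upper bound.}
Each $g\in\cF(f)$ is $1$-Lipschitz. It therefore satisfies S along a path of cells on which its supremum is $g^*$.

Let $g=f_{y,\eps}$, so that $g^*=f^*+\eps$. A node of depth $h$ that is near-optimal for $g$ either belongs to $\cI_h$ or has a cell at distance at most $2\nu\rho^h$ from $y$. There are at most $N_h+\Gamma\le(1+\Gamma)N_h$ such nodes. Hence $\Psi_n(g)\le(1+\Gamma)\Psi_n(f)$, and Theorem~\ref{th:main} applies.

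\textbf{Second step: choice of the resolution.}
Fix a strategy and a number $R>\sup_{g\in\cF(f)}\E_g[R_n]$. We must prove $\Psi_n(f)\lesssim R$. Let $q\ge1$ be the smallest integer with $2^q>\Gamma$, and let $a=\min\{1/8,\nu\rho^q\}$.

If $a<16eR/n$, then $\Psi_n(f)\le n+1\lesssim R$. Otherwise, let $H\ge0$ be the largest integer with $a\rho^H\ge16eR/n$. Then
\begin{equation}\label{eq:H}
n\rho^H\lesssim R.
\end{equation}

\textbf{Third step: the cost of one test.}
Let $h\le H$, and let $y$ satisfy $\Delta(y)\le3\nu\rho^h$. Put $\eps=a\rho^h$, $g=f_{y,\eps}$ and $\cD=\{g>f\}$. For $x\in\cD$, the Lipschitz property of $f$ gives
\begin{equation}\label{eq:D}
0<g(x)-f(x)=\eps+\Delta(x)-\ell(x,y)\le4\nu\rho^h-\xi\,\ell(x,y).
\end{equation}
Let $T(\cdot)$ count the plays in a set during the $n$ rounds. We claim that
\begin{equation}\label{eq:test}
\E_f[T(\cD)]\gtrsim(H-h+1)\,\rho^{-2h}.
\end{equation}

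Let $Q\subset\cD$ be the open ball with center $y$ and radius $\eps/2$, and let $A=\{T(Q)\le n/2\}$. Under $g$, arms outside $Q$ have gap at least $\eps/2$. Hence
\[
\P_g(A)\le\frac{4R}{n\eps}\le\frac{\rho^{H-h}}{4e}.
\]
The chain rule and the data-processing inequality for the Kullback--Leibler divergence (see \cite{GMS19}) give
\[
\E_f\sum_{t\le n}\kl\bigl(f(X_t),g(X_t)\bigr)\ge\kl\bigl(\P_f(A),\P_g(A)\bigr),
\]
where $\kl$ is the divergence between Bernoulli laws. It satisfies
\[
p\ln\frac1{p'}-\ln2\le\kl(p,p')\le\frac{(p-p')^2}{p'(1-p')}.
\]
The function $g$ takes values in $[1/4,7/8]$. If $\P_f(A)\ge1/2$, these inequalities and \eqref{eq:D} yield
\[
160\,\nu^2\rho^{2h}\,\E_f[T(\cD)]\ge\tfrac12\bigl(1+(H-h)\ln(1/\rho)\bigr),
\]
which is \eqref{eq:test}.

To treat the other case, we first show that $n\gtrsim\rho^{-2H}$. The node $v_H^*$ of Assumption S for $f$ has $2^q>\Gamma$ descendants of depth $H+q$, all with nonempty cells. By Assumption M, its cell lies in no open ball of radius $3\nu\rho^{H+q}$. It thus contains two points at distance at least $a\rho^H$, both with gaps at most $\nu\rho^H$. For $h=H$ their balls $Q$ are disjoint, so one of the two points has $\P_f(A)\ge1/2$. The case already proved then gives $n\gtrsim\rho^{-2H}$.

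Now, for any $h$ and $y$ as above with $\P_f(A)<1/2$,
\[
\E_f[T(\cD)]\ge n/4\gtrsim\rho^{-2H}\gtrsim(H-h+1)\rho^{-2h}.
\]
This proves \eqref{eq:test} in all cases.

\textbf{Fourth step: adding the costs.}
For $h\le H$ and $v\in\cI_h$, choose $y_v\in\cP_v$ with $\Delta(y_v)\le3\nu\rho^h$. Let $\cD_v$ be the corresponding set from the third step.

If $x\in\cD_v$, then by \eqref{eq:D} the cell $\cP_v$ meets the open ball with center $x$ and radius $4\nu\rho^h/\xi$. Let $p$ be the smallest integer with $3\rho^{-p}\ge4/\xi$. This ball meets at most $2^p\Gamma$ cells of depth $h$: apply Assumption M at depth $h-p$ if $h\ge p$, and count all cells otherwise. Consequently,
\begin{equation}\label{eq:overlap}
\text{each arm lies in at most $2^p\Gamma$ of the sets $\cD_v$, $v\in\cI_h$.}
\end{equation}

Call $v\in\cI_h$ \emph{terminal} if $h=H$, or if $h<H$ and $v$ has no child in $\cI_{h+1}$. Let $J_h$ be the number of terminal nodes of depth $h$. By \eqref{eq:test} and \eqref{eq:overlap}, $J_H\rho^{-2H}\lesssim n$. With \eqref{eq:H}, this gives $J_H\rho^{-H}\lesssim R$.

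Let $v$ be terminal of depth $h<H$, so that $\Delta(y_v)>2\nu\rho^{h+1}$. For $x\in\cD_v$, \eqref{eq:D} gives $\ell(x,y_v)<a\rho^h+\Delta(x)$. Since $a\le\nu\rho$,
\[
2\nu\rho^{h+1}<\Delta(y_v)\le\Delta(x)+\ell(x,y_v)\le2\Delta(x)+\nu\rho^{h+1}.
\]
Thus $\rho^h\le2\Delta(x)/(\nu\rho)$ on $\cD_v$. By \eqref{eq:overlap} and a geometric sum, every arm $x$ satisfies
\[
\sum_{h<H}\ \sum_{v\in\cI_h\text{ terminal}}\rho^h\,\mathbb{I}_{\{x\in\cD_v\}}\lesssim\Delta(x).
\]
Evaluate this at $X_1,\dots,X_n$, sum, take expectations under $f$, and use \eqref{eq:test}. Together with the bound on $J_H$, this gives
\begin{equation}\label{eq:J}
\sum_{h\le H}(H-h+1)\,J_h\,\rho^{-h}\lesssim R.
\end{equation}

\textbf{Fifth step: from terminal nodes to all nodes.}
Every node of $\cI_0\cup\dots\cup\cI_H$ is terminal or is an ancestor of a terminal node. Hence $N_h\le\sum_{j=h}^HJ_j$. For $j\le H$,
\[
\sum_{h\le j}(H-h+1)\rho^{-h}\le(H-j+1)\rho^{-j}\sum_{i\ge0}(i+1)\rho^i=\frac{(H-j+1)\rho^{-j}}{(1-\rho)^2}.
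\]
So \eqref{eq:J} remains true with $N_h$ in place of $J_h$. Adding \eqref{eq:H} gives $\Psi_n(f)\lesssim R$.
\end{proof}

\end{document}
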